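# A SHORT PROOF OF STRONG CONVERGENCE OF THE HALPERN-TYPE RELAXED ALTERNATING CQ-ALGORITHM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answering a question of Moudafi, Naraghirad (Taiwanese J. Math. 18 (2014) 371-408) proved strong convergence of a Halpern-type relaxed alternating CQ-algorithm for the problem

$$\text{find } x\in C,\ y\in Q \quad\text{such that } Ax=By$$

in real Hilbert spaces. The problem is assumed consistent, $A$ and $B$ are bounded linear operators, and $C$ and $Q$ are level sets of subdifferentiable convex functions whose subdifferentials are bounded on bounded sets. The step size satisfies $0<\gamma<\min\{\|A\|^{-2},\|B\|^{-2}\}$, and the anchor weights tend to zero and have infinite sum. We give a short, self-contained proof of this theorem from one recursive inequality. It needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences.

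2010 *Mathematics Subject Classification*: 47H10, 47J25, 90C25.

*Key words and phrases*: Halpern iteration, Convex feasibility problem, Relaxed alternating CQ-algorithm, Strong convergence.

## 1. INTRODUCTION

The split feasibility problem of Censor and Elfving [4] asks for a point of one convex set whose image under a linear operator lies in another. It serves as a model for inverse problems, and Byrne's CQ algorithm [3] is the standard method for solving it.

In what follows, all Hilbert spaces are real, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We write $P_K$ for the metric projection onto a nonempty closed convex set $K$. A product of two Hilbert spaces carries the norm given by $\|(x,y)\|^2=\|x\|^2+\|y\|^2$.

Moudafi [9] studied the more general problem

$$(1.1)\qquad \text{find } x\in C,\ y\in Q\quad\text{such that } Ax=By,$$

where $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators between Hilbert spaces, and $C=\{f\le 0\}$ and $Q=\{g\le 0\}$ for convex functions $f:H_1\to\mathbb R$ and $g:H_2\to\mathbb R$. His relaxed alternating CQ-algorithm is

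$$(1.2)\qquad \begin{cases}x_{n+1}=P_{C_n}\big(x_n-\gamma A^*(Ax_n-By_n)\big),\\ y_{n+1}=P_{Q_n}\big(y_n+\gamma B^*(Ax_{n+1}-By_n)\big),\end{cases}$$

where

$$(1.3)\qquad \begin{aligned}C_n&=\{x\in H_1: f(x_n)+\langle \xi_n,x-x_n\rangle\le 0\},& \xi_n&\in\partial f(x_n),\\ Q_n&=\{y\in H_2: g(y_n)+\langle \eta_n,y-y_n\rangle\le 0\},& \eta_n&\in\partial g(y_n).\end{aligned}$$

**Theorem 1.1.** ([9]). *Suppose that (1.1) has a solution, that $\partial f$ and $\partial g$ have nonempty values and are bounded on bounded sets, and that $0<\gamma<\min\{\|A\|^{-2},\|B\|^{-2}\}$. Then the iterates (1.2) converge weakly to a solution of (1.1).*

Moudafi closed his paper with a question.

**Question 1.1.** Does some version of (1.2) converge in norm?

Naraghirad [10, Theorem 3.1] gave a positive answer by averaging each step with a fixed anchor, as in Halpern's iteration [5]. His proof first bounds the iterates and then derives two recursive inequalities. It next separates two cases, according to whether a certain energy is eventually monotone, and settles them with lemmas of Xu and Kim [13] and of Maingé [8].

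Arguments of this kind are now usually shortened by lemmas of Saejung and Yotkaew [12] or He and Yang [6], which absorb the case distinction. For example, Li, Tan and Zhou [7] treat a different, non-alternating scheme for (1.1) in this way. Besides the lemma itself, that route still requires a boundedness step, two recursive inequalities, an estimate of the difference of consecutive iterates, and the upper limit of an inner product.

In this paper we prove Naraghirad's theorem without these ingredients. For each $\varepsilon>0$, we show that the energy $E_n$ satisfies

$$E_{n+1}-\varepsilon\le(1-\alpha_n)(E_n-\varepsilon)$$

for all large $n$, where $\alpha_n$ is the weight of the anchor. The reason is that infinitely many exceptions would produce a solution closer to the anchor than the nearest solution. Convergence then follows by iterating the inequality. The ideas taken from earlier work are listed in Remark 3.2.

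## 2. PRELIMINARIES

We use three textbook facts about Hilbert spaces (see [2]): a bounded sequence has a weakly convergent subsequence, the norm is weakly lower semicontinuous, and bounded linear operators preserve weak convergence.

Recall that $\xi\in\partial f(x)$ means that $f(x')\ge f(x)+\langle\xi,x'-x\rangle$ for all $x'$. In particular, $C\subset C_n$ and $Q\subset Q_n$ in (1.3). A function with a subgradient at every point is a supremum of continuous affine functions, so its level sets are closed and convex.

Expanding the squares shows that, for vectors $p,q$ and $\alpha\in[0,1]$,

$$(2.1)\qquad \|\alpha p+(1-\alpha)q\|^2=\alpha\|p\|^2+(1-\alpha)\big(\|q\|^2-\alpha\|q-p\|^2\big).$$

Finally, if $K$ is closed and convex and $0\in K$, then

$$(2.2)\qquad \|P_Kp\|^2\le\langle p,P_Kp\rangle .$$

Indeed, $t\mapsto\|p-tP_Kp\|^2$ attains its minimum over $[0,1]$ at $t=1$, so its derivative there is nonpositive.

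## 3. STRONG CONVERGENCE THEOREM FOR CONVEX FEASIBILITY PROBLEMS

The following is [10, Theorem 3.1]. Two points in its wording are explained in Remark 3.1.

**Theorem 3.1.** *Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Let $f:H_1\to\mathbb R$ and $g:H_2\to\mathbb R$ be subdifferentiable convex functions whose subdifferentials are bounded on bounded sets. Put $C=\{f\le0\}$ and $Q=\{g\le 0\}$, and suppose that*

$$\Omega:=\{(x,y)\in C\times Q: Ax=By\}\ne\emptyset .$$

*Let $0<\gamma<\min\{\|A\|^{-2},\|B\|^{-2}\}$, and let $\{\alpha_n\}\subset[0,1]$ satisfy*

(a) $\lim_{n\to\infty}\alpha_n=0$;

(b) $\sum_{n}\alpha_n=\infty$.

*Given any $(u,w)$ and $(x_0,y_0)$ in $H_1\times H_2$, define*

$$(3.1)\qquad\begin{cases}u_n=P_{C_n}\big(x_n-\gamma A^*(Ax_n-By_n)\big),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)u_n,\\ w_n=P_{Q_n}\big(y_n-\gamma B^*(By_n-Ax_{n+1})\big),\\ y_{n+1}=\alpha_nw+(1-\alpha_n)w_n,\end{cases}$$

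*with $C_n$ and $Q_n$ as in (1.3). Then $(x_n,y_n)\to P_\Omega(u,w)$.*

*Proof.* The set $\Omega$ is closed and convex. Translation by a point of $\Omega$ leaves $Ax-By$ unchanged, and so preserves the form of (3.1). We may therefore take $P_\Omega(u,w)$ as the origin of $H_1\times H_2$. Write

$$a=(u,w),\qquad z_n=(x_n,y_n),\qquad v_n=(u_n,w_n).$$

Then $0\in C_n$, $0\in Q_n$, and $\|z-a\|\ge\|a\|$ for every $z\in\Omega$. Put $\kappa=1-\gamma\max\{\|A\|^2,\|B\|^2\}>0$ and

$$E_n=\|z_n\|^2-\gamma\|Ax_n\|^2,\qquad D_n=\kappa\|v_n-z_n\|^2+\gamma\|Au_n-By_n\|^2 .$$

Since $E_n\ge\kappa\|z_n\|^2$, it suffices to show that $\limsup_n E_n\le0$.

**Step 1.** For every $n$,

$$(3.2)\qquad E_{n+1}\le\alpha_n\|a\|^2+(1-\alpha_n)\big(E_n-D_n-\alpha_n\|v_n-a\|^2\big).$$

By (2.2),

$$2\|u_n\|^2\le2\langle x_n,u_n\rangle-2\gamma\langle Ax_n,Au_n\rangle+2\gamma\langle By_n,Au_n\rangle .$$

Apply $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$ to the three inner products. The terms $\gamma\|Au_n\|^2$ cancel, and $\gamma\|A(u_n-x_n)\|^2\le(1-\kappa)\|u_n-x_n\|^2$. Hence

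$$(3.3)\qquad \|u_n\|^2+\kappa\|u_n-x_n\|^2+\gamma\|Au_n-By_n\|^2\le\|x_n\|^2-\gamma\|Ax_n\|^2+\gamma\|By_n\|^2 .$$

The same computation for $w_n$, with the nonnegative term $\gamma\|Bw_n-Ax_{n+1}\|^2$ dropped from the left side, gives

$$\|w_n\|^2+\kappa\|w_n-y_n\|^2\le\|y_n\|^2-\gamma\|By_n\|^2+\gamma\|Ax_{n+1}\|^2 .$$

Adding, we get $\|v_n\|^2\le E_n-D_n+\gamma\|Ax_{n+1}\|^2$. Since $z_{n+1}=\alpha_na+(1-\alpha_n)v_n$, identity (2.1) yields

$$\|z_{n+1}\|^2\le\alpha_n\|a\|^2+(1-\alpha_n)\big(E_n-D_n-\alpha_n\|v_n-a\|^2\big)+\gamma\|Ax_{n+1}\|^2,$$

which is (3.2).

**Step 2.** For every $\varepsilon>0$ there is an $N$ such that

$$(3.4)\qquad E_{n+1}-\varepsilon\le(1-\alpha_n)(E_n-\varepsilon)\qquad\text{for all } n\ge N.$$

Suppose that the inequality fails for all $n$ in an infinite set $J$. By (3.2),

$$(3.5)\qquad (1-\alpha_n)\big(D_n+\alpha_n\|v_n-a\|^2\big)<\alpha_n\big(\|a\|^2-\varepsilon\big),\qquad n\in J .$$

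In the rest of this step, limits are taken along $J$. The left side of (3.5) is nonnegative, so $\alpha_n>0$ on $J$. Thus (3.5) and (a) give

$$D_n\to0\qquad\text{and}\qquad\limsup\|v_n-a\|^2\le\|a\|^2-\varepsilon .$$

After passing to an infinite subset of $J$, we therefore have $v_n\rightharpoonup z=(x,y)$ with $\|z-a\|<\|a\|$. It remains to show that $z\in\Omega$, which will be a contradiction.

Since $D_n\to0$, we have $z_n-v_n\to0$ and $Au_n-By_n\to0$. Hence $\{z_n\}_{n\in J}$ is bounded, $z_n\rightharpoonup z$, and $Ax=By$. Take $\xi\in\partial f(x)$. As $u_n\in C_n$ and $\{\xi_n\}_{n\in J}$ is bounded,

$$f(x)\le f(x_n)+\langle\xi,x-x_n\rangle\le\langle\xi_n,x_n-u_n\rangle+\langle\xi,x-x_n\rangle\to0 .$$

So $x\in C$. In the same way, $w_n\in Q_n$ gives $y\in Q$. Thus $z\in\Omega$, and (3.4) is proved.

**Step 3.** Iterating (3.4), we obtain

$$E_{n+1}-\varepsilon\le(E_N-\varepsilon)\prod_{k=N}^{n}(1-\alpha_k),\qquad n\ge N.$$

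The product tends to $0$ by (b). Hence $\limsup_nE_n\le\varepsilon$ for every $\varepsilon>0$, and so $z_n\to0$. ■

**Remark 3.1.**

(1) In display (3.1) of [10], the two averaging lines show $x_n$ and $y_n$ in place of $u_n$ and $w_n$. This is a misprint, since the iterates would then converge to the anchor. The proof there concerns the scheme stated above; see [10, (3.11), (3.21), (3.23)].

(2) The statement in [10] speaks of subdifferentiability on $C$ and $Q$. Its algorithm, however, selects subgradients at arbitrary starting points, so it presupposes subdifferentiability everywhere. Its proof also uses lower semicontinuity of $f$ and $g$, which is equivalent to this for real-valued convex functions on a Hilbert space [2]. We have made the convention explicit.

**Remark 3.2.**

(1) The energy $E_n$ and the cancellation between the two half-steps come from Moudafi [9] and Naraghirad [10]. The subgradient argument showing that the weak limit is feasible also appears in those papers.

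(2) Inequality (3.3) is a three-point inequality of the kind familiar from alternating proximal methods; compare [1]. It retains the term $\|u_n-x_n\|^2$. The estimate in [10] uses only nonexpansiveness of the projection at this stage, and has to recover that term by a further argument.

(3) Keeping the last term of (2.1) is customary for Halpern's iteration in CAT(0) spaces; see Saejung [11]. The idea of examining the indices at which a descent property fails is that of Maingé's lemma [8]. Step 3 is the elementary case of the lemma in [13] in which the perturbation is constant.

## CONCLUDING REMARKS

The simplification comes from examining the failure of (3.4), rather than the failure of monotonicity of $\{E_n\}$, and comparing it with (3.2). The resulting inequality (3.5) shows at once that the exceptional iterates are bounded, that their residuals vanish, and that their weak limit is too close to the anchor. The remaining indices need no further analysis, because (3.4) already holds for them.

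The same proof applies to the unrelaxed scheme, in which $C_n=C$ and $Q_n=Q$ are arbitrary closed convex sets with $\Omega\neq\emptyset$, under the same conditions on $\gamma$ and $\{\alpha_n\}$. The subgradient estimate in Step 2 is then unnecessary, since $v_n$ lies in the weakly closed set $C\times Q$.

## REFERENCES

1. H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's, *J. Convex Anal.*, **15** (2008), 485-506.
2. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
3. C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, **18** (2002), 441-453.
4. Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, **8** (1994), 221-239.
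5. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.
6. S. He and C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.*, **2013** (2013), Article ID 942315, 8 pp.
7. S. Li, B. Tan and Z. Zhou, Self-adaptive-type CQ algorithms for split equality problems, arXiv:2011.07969, 2020.
8. P. E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899-912.
9. A. Moudafi, A relaxed alternating CQ-algorithm for convex feasibility problems, *Nonlinear Anal.*, **79** (2013), 117-121.
10. E. Naraghirad, On an open question of Moudafi for convex feasibility problems in Hilbert spaces, *Taiwanese J. Math.*, **18** (2014), 371-408.
11. S. Saejung, Halpern's iteration in CAT(0) spaces, *Fixed Point Theory Appl.*, **2010** (2010), Article ID 471781, 13 pp.
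12. S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), 742-750.
13. H. K. Xu and T. H. Kim, Convergence of hybrid steepest-descent methods for variational inequalities, *J. Optim. Theory Appl.*, **119** (2003), 185-201.
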